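# A Short Error Analysis for Differentially Private Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Wang stated that a kernel online algorithm with Laplace output noise has learning rate $t^{-(\theta-1/2)}$ whenever the regression function lies in the hypothesis space. This statement is false for every admissible $\theta$, so it cannot be proved as printed. It is replaced here by a two-sided error bound under the same assumptions. The bound gives the stated rate for exactly those distributions for which the rate is true. Its proof consists of two telescoping sums and Markov's inequality. The accompanying privacy theorem is also proved, with its printed constant and under its printed definition of privacy.

**Keywords:** Online Learning, Differential Privacy, Mean Iterate, Error Decomposition, Learning Rate

## 1. Introduction

Kernel online algorithms [1] process one sample at a time, and their output can be perturbed with the aim of achieving differential privacy [2] [3]. Nie and Wang [4] studied such an algorithm. Their Theorem 1 fixes the noise level, and their main result, Theorem 2, bounds the resulting error. The proof of the latter applies a martingale inequality to terms whose mean is not zero, and the theorem itself fails. This paper determines when its rate holds and gives a short proof in all those cases.

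The closest correct result is due to Tarrès and Yao [5, Theorem B], who obtained the same rate for the unperturbed algorithm under a smoothness condition. They split the error into initial, approximation, drift and sample errors, and used a reversed martingale with the Pinelis-Bernstein inequality. Griebel and Oswald [6] gave an elementary mean-square proof for slightly different parameters, and noted that it reaches only the lower half of the smoothness range of [5]. The proof below covers the whole range and gives the converse as well. It needs no drift estimate, martingale, concentration inequality or bound on the random iterates.

The method is to center the iterate at its mean and then condition on the newest sample rather than on the past. Its ingredients have precedents. Jin and Lu [7] center at the mean, but their noise term depends on the random iterate and requires a second, coupled recursion. Propagating centered noise by the random update operator is standard for least squares (see, for example, [8]). The orthogonality used here is a one-step form of the reversed martingale in [5].

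## 2. Fundamental Principles

Let $X$ be a compact metric space, and let $z_t=(x_t,y_t)$, $t\ge0$, be independent samples from a probability measure $\rho$ on $X\times[-M,M]$. Write $f_\rho(x)=\mathbb E(y\mid x)$ and $\mathcal E(f)=\mathbb E(f(x)-y)^2$. If $\|\cdot\|_\rho$ is the $L^2$ norm of the marginal $\rho_X$, then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Fix $\kappa>0$ with $\|K_x\|_K\le\kappa$ for all $x$. This is the property of $\kappa$ used in [4], where the printed definition omits a square root. The parameters are

$$n_t=t+t_0,\qquad \eta_t=n_t^{-\theta},\qquad \lambda_t=n_t^{\theta-1},\qquad \tfrac12<\theta<1,\qquad t_0^\theta\ge\kappa^2+1 .$$

With $L_tf=f(x_t)K_{x_t}$, the algorithm starts from $f_0=0$ and reads

$$f_{t+1}=A_tf_t+\eta_ty_tK_{x_t},\qquad A_t=I-\eta_t(L_t+\lambda_tI). \tag{1}$$

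Since $0\le L_t\le\kappa^2I$, $\eta_t(\kappa^2+\lambda_t)\le1$ and $\eta_t\lambda_t=1/n_t$,

$$\|A_t\|\le 1-1/n_t=n_{t-1}/n_t. \tag{2}$$

The released function is $f_{t,\mathcal A}=f_t+b_t$. The real variable $b_t$ is independent of the samples and has density

$$\frac{\epsilon}{2C_t}\exp\Big(-\frac{\epsilon|b|}{C_t}\Big),\qquad C_t=\frac{2(\kappa^2+1)\kappa M}{n_{t-1}^{2\theta-1}}. \tag{3}$$

Theorem 2 of [4] asserts that if $f_\rho\in\mathcal H_K$, then for $t\ge1$ and $0<\delta<1$, with confidence $1-\delta$,

$$\|f_{t+1,\mathcal A}-f_\rho\|_K\le\frac{4C_\epsilon}{\delta\,t^{\theta-1/2}}, \tag{4}$$

where $C_\epsilon=4(\kappa^2+1)\kappa M/\epsilon+t_0\|f_\rho\|_K+\frac{11}3\big(\kappa M+(\kappa^2+1)\|f_\rho\|_K\big)$.

The left side of (4) is defined only if the constant function $\mathbf 1$ belongs to $\mathcal H_K$. This is assumed whenever that norm appears, and $\omega$ denotes $\|\mathbf 1\|_K$. The calculation in [4] corresponds to $\omega=1$.

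## 3. Differential Privacy Analysis

This section justifies the noise level (3). The error analysis does not depend on it.

**Definition 1** *A randomized algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr\{\mathcal A(z)\in\mathcal O\}\le e^\epsilon\Pr\{\mathcal A(\bar z)\in\mathcal O\}$ for all measurable $\mathcal O$ and all data sets $z,\bar z$ differing in one sample. It is so in the restricted sense if this is required only for $\mathcal O$ contained in the ranges of both $\mathcal A(z)$ and $\mathcal A(\bar z)$.*

The restricted sense is the definition given in [4]. The next lemma allows any one sample to change. Its first step is a familiar calculation for the Widrow-Hoff rule [9].

**Lemma 1** *If $f_t$ and $\bar f_t$ come from data sets differing in one sample, then $\|f_t-\bar f_t\|_\infty\le\kappa\|f_t-\bar f_t\|_K\le C_t$.*

*Proof.* Put $a=1-\eta_i\lambda_i$ and $v=f_i(x_i)$, so that $f_{i+1}=af_i-\eta_i(v-y_i)K_{x_i}$. Since $\eta_i\kappa^2\le a\le1$, expanding the square gives

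$$\|f_{i+1}\|_K^2\le a^2\|f_i\|_K^2+a\eta_i(y_i^2-v^2)\le(1-\eta_i\lambda_i)\|f_i\|_K^2+\eta_iM^2 .$$

As $\lambda_i$ decreases, induction yields $\|f_i\|_K^2\le M^2/\lambda_i$. If the data sets differ at index $i<t$, then

$$f_t-\bar f_t=\eta_iA_{t-1}\cdots A_{i+1}\big[(\bar L_i-L_i)f_i+y_iK_{x_i}-\bar y_iK_{\bar x_i}\big].$$

Both $L_i$ and $\bar L_i$ lie between $0$ and $\kappa^2I$, so $\|\bar L_i-L_i\|\le\kappa^2$. By (2) and $\lambda_{t-1}\le\lambda_i\le1$,

$$\|f_t-\bar f_t\|_K\le\frac{\eta_in_i}{n_{t-1}}\cdot\frac{(\kappa^2+2\kappa)M}{\sqrt{\lambda_i}}\le\frac{2(\kappa^2+1)M}{n_{t-1}\lambda_{t-1}^2}=\frac{C_t}{\kappa}.$$

The reproducing property gives the bound on the sup norm. □

**Theorem 1** *For each $t\ge1$, the function $f_{t,\mathcal A}$ is $\epsilon$-differentially private in the restricted sense. For each fixed $x$, the value $f_{t,\mathcal A}(x)$ is $\epsilon$-differentially private in the ordinary sense.*

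*Proof.* As in [2], a shift by at most $C_t$ changes the density (3) by a factor of at most $e^\epsilon$. With Lemma 1 this proves the second claim. For the first, if the ranges $f_t+\mathbb R$ and $\bar f_t+\mathbb R$ are disjoint, there is nothing to check. Otherwise $f_t-\bar f_t$ is a constant of size at most $C_t$, and the same shift argument applies. □

The whole function is in general not private in the ordinary sense. If $K_{x_{t-1}}$ is not constant, changing $y_{t-1}$ makes the two ranges disjoint. A method for releasing whole functions with approximate privacy is given in [10].

## 4. Error Analysis

Assume $f_\rho\in\mathcal H_K$ and let $L=\mathbb EL_t$. Then $0\le L\le\kappa^2I$, $\mathbb E(y_tK_{x_t})=Lf_\rho$ and $\|f\|_\rho=\|L^{1/2}f\|_K$. By the spectral theorem, $\|p(L)f\|_K\le\|q(L)f\|_K$ for continuous functions with $|p|\le|q|$ on $[0,\kappa^2]$. The usual approximation error of Tikhonov regularization is

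$$D(\lambda)=\|\lambda(L+\lambda I)^{-1}f_\rho\|_K .$$

Put $g_t=\mathbb Ef_t$ and $u_t=f_t-g_t$. The error splits as

$$f_{t+1,\mathcal A}-f_\rho=(g_{t+1}-f_\rho)+u_{t+1}+b_{t+1}. \tag{5}$$

The first term is the bias and the second is the sample error. Each is bounded by one telescoping sum.

**Lemma 2** *For $t\ge0$, there hold $\mathcal E(g_t)\le M^2$ and*

$$D(\lambda_t)\le\|g_{t+1}-f_\rho\|_K\le2D(\lambda_t)+\frac{t_0}{n_t}\|f_\rho\|_K. \tag{6}$$

*Proof.* Since $A_t$ and $f_t$ are independent, taking expectations in (1) gives

$$f_\rho-g_{t+1}=\big(I-\eta_t(L+\lambda_tI)\big)(f_\rho-g_t)+\eta_t\lambda_tf_\rho .$$

Hence $f_\rho-g_t=p_t(L)f_\rho$, where $p_0=1$ and, as functions of $s\in[0,\kappa^2]$,

$$p_{t+1}=(1-w_t)p_t+w_tq_t,\qquad q_t=\frac{\lambda_t}{s+\lambda_t},\qquad w_t=\eta_t(s+\lambda_t)\in\Big[\frac1{n_t},1\Big].$$

Thus $p_{t+1}$ lies between $p_t$ and $q_t$. Since $1\ge q_0\ge q_1\ge\cdots$, induction gives

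$$0\le q_t\le p_{t+1}\le p_t\le1. \tag{7}$$

Lowering the weight $w_t$ to $1/n_t$ can therefore only increase the average, so $n_tp_{t+1}\le n_{t-1}p_t+q_t$. Summing, and using $\sum_{i=0}^t\lambda_i\le\int_0^{n_t}v^{\theta-1}dv\le2n_t\lambda_t$, yields

$$n_tp_{t+1}\le t_0+\sum_{i=0}^t\frac{\lambda_i}{s+\lambda_t}\le t_0+2n_tq_t. \tag{8}$$

As $D(\lambda_t)=\|q_t(L)f_\rho\|_K$, (7) and (8) prove (6). Also by (7), $\|g_t-f_\rho\|_\rho=\|p_t(L)L^{1/2}f_\rho\|_K\le\|f_\rho\|_\rho$. This says that $\mathcal E(g_t)\le\mathcal E(0)\le M^2$. □

**Lemma 3** *For $t\ge0$, there holds $\mathbb E\|u_{t+1}\|_K^2\le\kappa^2M^2n_t^{1-2\theta}$.*

*Proof.* Let $\zeta_t=(y_t-g_t(x_t))K_{x_t}$ and $\xi_t=\zeta_t-\mathbb E\zeta_t$. Then $\mathbb E\|\xi_t\|_K^2\le\kappa^2\mathcal E(g_t)\le\kappa^2M^2$. Equation (1) reads $f_{t+1}=A_tu_t+(1-\eta_t\lambda_t)g_t+\eta_t\zeta_t$. The variable $u_t$ has mean zero and is independent of $z_t$, so subtracting the mean gives

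$$u_{t+1}=A_tu_t+\eta_t\xi_t. \tag{9}$$

Now condition on $z_t$. This fixes $A_t$ and $\xi_t$, while $u_t$ still has mean zero. Hence $\mathbb E\langle A_tu_t,\xi_t\rangle_K=0$, and (2) gives

$$n_t^2\,\mathbb E\|u_{t+1}\|_K^2\le n_{t-1}^2\,\mathbb E\|u_t\|_K^2+\kappa^2M^2n_t^{2-2\theta}.$$

Sum from $u_0=0$. There are $t+1\le n_t$ added terms and the last is the largest, so $n_t^2\,\mathbb E\|u_{t+1}\|_K^2\le\kappa^2M^2n_t^{3-2\theta}$. □

By Lemma 3 and $\mathbb E|b_{t+1}|=C_{t+1}/\epsilon$, for $t\ge1$,

$$\mathbb E\|u_{t+1}+b_{t+1}\|_K\le\big(\kappa M+2\omega(\kappa^2+1)\kappa M/\epsilon\big)\,t^{1/2-\theta}.$$

Apply Markov's inequality to this norm, and insert the result and (6) into (5). Since $1/n_t\le t^{1/2-\theta}/\delta$, this proves the main result.

**Theorem 2** *Let $f_\rho\in\mathcal H_K$, $t\ge1$ and $0<\delta<1$. With confidence $1-\delta$,*

$$D(\lambda_t)-\frac{\widetilde C_\epsilon}{\delta\,t^{\theta-1/2}}\;\le\;\|f_{t+1,\mathcal A}-f_\rho\|_K\;\le\;2D(\lambda_t)+\frac{\widetilde C_\epsilon}{\delta\,t^{\theta-1/2}}, \tag{10}$$

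*where $\widetilde C_\epsilon=2\omega(\kappa^2+1)\kappa M/\epsilon+t_0\|f_\rho\|_K+\kappa M$.*

The same proof gives (10) for the unperturbed $f_{t+1}$, with $\omega$ replaced by $0$ and no assumption on constant functions. It remains to compare (10) with (4). Put $r=(\theta-\frac12)/(1-\theta)$, so that $\lambda_t^r=n_t^{1/2-\theta}$.

**Corollary 1**

*(a) The bound (4) holds for all $t$ and $\delta$, with some finite constant in place of $C_\epsilon$, if and only if $D(\lambda)=O(\lambda^r)$ as $\lambda\to0$.*

*(b) If $\omega\le2$, then (4) holds with the printed $C_\epsilon$ at every $t$ for which $D(\lambda_t)\le\frac32C_\epsilon t^{1/2-\theta}$.*

*(c) If $\theta\le\frac34$ and $f_\rho=L^rh$ with $h\in\mathcal H_K$, then (4) holds with $4C_\epsilon$ replaced by $\widetilde C_\epsilon+2\|h\|_K$.*

*Proof.* Sufficiency in (a) follows from the upper bound in (10). So does (b), because $\widetilde C_\epsilon\le C_\epsilon$ when $\omega\le2$.

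Conversely, suppose (4) holds with a constant $C$. For $\delta=1/3$ the events (4) and (10) intersect, so $D(\lambda_t)\le(12C+3\widetilde C_\epsilon)t^{1/2-\theta}=O(\lambda_t^r)$. This extends to all small $\lambda$, since $D$ is nondecreasing and $\lambda_t\le2\lambda_{t+1}$.

In (c), $r\le1$. Hence $\lambda s^r/(s+\lambda)\le\lambda^r$ and $D(\lambda)\le\lambda^r\|h\|_K$, and (10) applies. □

Part (c) has the smoothness range $0<r\le1$ of [5, Theorem B]. The range in [6] corresponds to $0<r\le\frac12$.

The condition in (a) does not follow from $f_\rho\in\mathcal H_K$. Since $D(\lambda)\ge\lambda\|f_\rho\|_K/(\kappa^2+\lambda)$, it fails for every nonzero $f_\rho$ once $\theta>\frac34$. In the following example it fails for all $\theta$.

**Example 1** Let $\rho_X$ be uniform on $[0,\pi]$, and put

$$\phi_j(x)=2^{-j}\cos jx,\qquad K(x,x')=\sum_{j\ge0}\phi_j(x)\phi_j(x'),\qquad y=f_\rho(x)=\sum_{j\ge1}\frac{\phi_j(x)}j .$$

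The $\phi_j$ form an orthonormal basis of $\mathcal H_K$, so $\omega=1$ and $f_\rho\in\mathcal H_K$. One may take $M=1$ and $\kappa=4/3$. For $j\ge1$, orthogonality of the cosines gives $L\phi_j=\frac124^{-j}\phi_j$. The $j$-th coefficient alone then shows that $D(4^{-j})\ge2/(3j)$. By Corollary 1(a), (4) is false for every $\theta\in(\frac12,1)$, whatever constant is used.

The gap in [4] lies in the terms $B_t=\eta_t[y_tK_{x_t}-(\lambda_tI+L_t)f_\rho]$, which are treated as centered. Their mean is $-f_\rho/n_t$, and these means accumulate to the term $D(\lambda_t)$ in (10).

**Remark 1** For $\theta\le\frac23$, the rate in (4) does hold in the norm $\|\cdot\|_\rho$ under the sole assumption $f_\rho\in\mathcal H_K$. Indeed, (8) and $2\sqrt s\,q_t\le\sqrt{\lambda_t}$ give $\|g_{t+1}-f_\rho\|_\rho\le(\sqrt{\lambda_t}+\kappa t_0/n_t)\|f_\rho\|_K$, and $\sqrt{\lambda_t}\le t^{1/2-\theta}$ in this range. Markov's inequality applies as before, since $\|u_{t+1}+b_{t+1}\|_\rho\le\kappa\|u_{t+1}\|_K+|b_{t+1}|$.

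**Remark 2** Logarithmic dependence on $\delta$, asked for in [4], costs one cited inequality. If $d_1,\dots,d_m$ are martingale differences in a separable Hilbert space with $\|d_i\|\le c$, then $\Pr\{\|\sum d_i\|\ge v\}\le2e^{-v^2/(2mc^2)}$ [11, Theorem 3.5].

By (9), $u_{t+1}=\sum_{i=0}^t\eta_iA_t\cdots A_{i+1}\xi_i$. As in [5], the summands are martingale differences in the order $i=t,\dots,0$. By (7), $\|g_i\|_K\le\|f_\rho\|_K$, so by (2) each summand has norm at most $\eta_tB$, where $B=2\kappa(M+\kappa\|f_\rho\|_K)$. Together with the Laplace tail of $b_{t+1}$, this gives, with confidence $1-\delta$,

$$\|u_{t+1}+b_{t+1}\|_K\le B\,t^{1/2-\theta}\sqrt{2\ln(4/\delta)}+\omega C_{t+1}\epsilon^{-1}\ln(2/\delta).$$

So (10) also holds with $\ln(2/\delta)$ in place of $1/\delta$ and a larger constant.

## 5. Conclusion

The error bound of [4] is false as printed because it omits the regularization bias. Centering at the mean iterate gives the corrected bound (Theorem 2) by two telescoping sums. The printed rate holds exactly when $D(\lambda)=O(\lambda^r)$, so the exponent in (4) cannot exceed $1/4$ unless $f_\rho=0$. The privacy statement of [4] holds under the definition given there, and in the ordinary sense for a single prediction (Theorem 1).
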